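# Local Maximal Sums and Compositions of Monotone Operators

Claude

*Autonomous unpublished manuscript*

We ask whether the sum of two maximal monotone operators with intersecting domains can be enlarged, by a general rule, to a maximal monotone operator. The rule should keep two properties of the usual sum: it should be local, and it should commute with affine changes of variable and with the addition of constants. We prove that such a rule exists on a real Banach space if and only if the dimension is at most four. In that case it can be chosen to contain the extended sum of Revalski and Théra. In higher finite dimensions either requirement alone can be met, while in infinite dimensional Hilbert spaces the second one already fails. Companion results are given for precompositions with linear mappings.

*Keywords:* Monotone operators, generalized sums, extended sums, compositions, enlargements, invariant means

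*2020 Mathematics Subject Classification:* 47H05, 49J53, 43A07

## 1. Introduction

The pointwise sum of two maximal monotone operators is monotone, but it may fail to be maximal. In reflexive spaces maximality is restored by a qualification condition on the domains [14]. In general Banach spaces even this condition is not enough [17, 3]. When no such condition is available, one tries to replace the pointwise sum by a larger operator. This led to the *variational sum* of Attouch, Baillon and Théra [1], the *extended sum* of Revalski and Théra [13], and the *natural sum* of Penot [11]. See [6] for a comparison of the first two.

García, Lassonde and Revalski [7] proved that the extended sum of two maximal monotone operators is always monotone, and that extended sums and extended compositions can be expressed in terms of each other. They also gave an example in which the extended sum is not maximal. Is the lack of maximality a defect of the known definitions, or is it unavoidable?

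Maximality alone is easy to obtain, since every monotone operator has a maximal monotone extension. In reflexive spaces Bauschke and Wang [2] give an explicit one, built from the norm and from the whole graph. An operation which is to play the role of a sum should, however, retain two features of the pointwise sum.

- It should be *local*: its value at a point depends only on the two operators near that point.
- It should be *invariant*: it commutes with affine changes of variable and with the addition of constant vectors to the operators.

We assume nothing else. In particular we do not require commutativity, associativity or continuity.

Our main result (Theorem 4.3) is that *a local and invariant sum, maximal for all pairs of maximal monotone operators with intersecting domains, exists on a Banach space $X$ if and only if $\dim X\le 4$.*

The threshold has a geometric explanation. When the two domains only touch, each operator has a family of limits along the contact set, indexed by a cone of directions of approach. A sum can be built by averaging these limits. Along a line no linearity is required of the average. Along a plane we need an invariant mean on the cone, and such means exist for cones of dimension at most two. The first situation left over is a plane together with a three dimensional cone. For the circular cone the directions form a hyperbolic plane, in which a half-plane is both one half and at most one third of the whole. This idea goes back to Hausdorff's paradox [8] (see [16] for the hyperbolic plane). We show that it rules out every local invariant maximal sum, whether or not it is built by averaging.

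Section 2 contains the definitions and a localization lemma. In Section 3 we construct the sum in dimension at most four and show that it contains the extended sum. We also show that in any finite dimension each of the two requirements can be met separately. Section 4 is devoted to obstructions. Besides the main theorem, we prove that in finite dimension at least three no local, translation invariant maximal sum is a Borel map, and that infinite dimensional Hilbert spaces carry no invariant maximal sum at all. Section 5 treats precompositions.

## 2. Preliminary notions and results

Throughout, $X$ is a real Banach space with dual $X^*$. The graph and the domain of $T:X\rightrightarrows X^*$ are denoted by $\operatorname{Gr}(T)$ and $\operatorname{Dom}T$. For a closed subspace $L$, the normal cone mapping $N_L$ has graph $L\times L^\perp$. For monotone $T$ and $\varepsilon\ge0$, the enlargement of $T$ is

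$$T^\varepsilon x:=\{x^*:\langle y^*-x^*,y-x\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in\operatorname{Gr}(T)\}.$$

The extended sum, and the extended composition with a continuous linear $A:Y\to X$, are

$$(T_1\underset{\rm ext}{+}T_2)(x):=\bigcap_{\varepsilon>0}\overline{T_1^\varepsilon x+T_2^\varepsilon x}^{\,w^*},\qquad (A^*TA)_{\rm ext}(y):=\bigcap_{\varepsilon>0}\overline{A^*T^\varepsilon Ay}^{\,w^*}.$$

They contain the usual operations, and they are monotone when $T_1,T_2,T$ are maximal monotone [7, Propositions 3.4 and 4.3].

An *affine automorphism* of $X$ is a map $\Phi x=Ux+x_0$, where $U$ is a continuous linear bijection of $X$.

**Definition 2.1.** A *maximal sum* on $X$ assigns to each pair of maximal monotone operators $T_1,T_2$ with $\operatorname{Dom}T_1\cap\operatorname{Dom}T_2\ne\emptyset$ a maximal monotone operator $T_1\oplus T_2$ containing $T_1+T_2$.

It is *local* if, for any two such pairs and any open set $O$, the equalities $T_1=T_1'$ and $T_2=T_2'$ on $O$ imply $T_1\oplus T_2=T_1'\oplus T_2'$ on $O$.

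It is *invariant* if

$$(U^*T_1\Phi+x_1^*)\oplus(U^*T_2\Phi+x_2^*)=U^*(T_1\oplus T_2)\Phi+x_1^*+x_2^* \tag{1}$$

for all affine automorphisms $\Phi$ and all $x_1^*,x_2^*\in X^*$. If (1) is required only for isometric $U$, or only for $U=I$, we speak of *isometry invariance*, or of *translation invariance*.

Both the usual and the extended sum satisfy (1).

In the rest of this section $X$ is finite dimensional, and $\operatorname{ri}$ denotes the relative interior. We use two classical facts.

**(F1)** If $T$ is maximal monotone, then $K_T:=\overline{\operatorname{Dom}T}$ is convex and $\operatorname{ri}K_T\subset\operatorname{Dom}T$. At interior points of $K_T$ the values of $T$ are compact and convex [15, Chapter 12].

**(F2)** Every nonempty monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain ([5], [4, Corollaire 2.1]).

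**Lemma 2.2.** *Let $T$ be monotone with domain in a closed convex set $K$. Let $O$ be open and convex, $x\in O\cap K$, $x^*\in X^*$ and $c\ge0$. Suppose that for every $y\in O\cap\operatorname{ri}K$ there is $y^*\in Ty$ with $\langle y^*-x^*,y-x\rangle\ge-c$. Then*

$$\langle a^*-x^*,a-x\rangle\ge-c/t$$

*whenever $(a,a^*)\in\operatorname{Gr}(T)$, $0<t<1$ and $x+t(a-x)\in O$.*

**Proof.** We may assume $x^*=0$. Put $m=x+t(a-x)$, and fix $w\in O\cap\operatorname{ri}K$ and $w^*\in Tw$. For $0<s<1$ the point $y_s=m+s(w-m)$ lies in $O\cap\operatorname{ri}K$. Let $y_s^*$ be given by the hypothesis. Then

$$\langle y_s^*,y_s-m\rangle=(1-t)\langle y_s^*,y_s-x\rangle+t\langle y_s^*,y_s-a\rangle\ge-(1-t)c+t\langle a^*,y_s-a\rangle .$$

By monotonicity the left side is at most $s\langle w^*,w-m\rangle$. Letting $s\to0$ gives $0\ge-(1-t)c-t(1-t)\langle a^*,a-x\rangle$. □

**Lemma 2.3.** *Let $K$ be a nonempty closed convex set.*

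(*1*) *Let $T$ be maximal monotone with $\operatorname{Dom}T\subset K$, let $O$ be open and convex, and let $V$ be a selection of $T$ defined on all of $O\cap\operatorname{ri}K$. Then, for $x\in O$,*

$$x^*\in Tx\iff x\in K\ \text{ and }\ \langle Vy-x^*,y-x\rangle\ge0\quad\forall\,y\in O\cap\operatorname{ri}K .$$

(*2*) *If $V:\operatorname{ri}K\to X^*$ is monotone, then the operator $\widehat V$ with graph*

$$\{(x,x^*):x\in K,\ \langle Vy-x^*,y-x\rangle\ge0\ \ \forall\,y\in\operatorname{ri}K\}$$

*is maximal monotone. If $V'$ is another such map and $\langle Vy-V'y',y-y'\rangle\ge0$ for all $y,y'$, then $\widehat V=\widehat{V'}$.*

**Proof.** (*1*) One implication is clear. The other follows from Lemma 2.2 with $c=0$ and the maximality of $T$.

(*2*) By (F2), $V$ has a maximal monotone extension with domain in $K$. By (*1*) with $O=X$, this extension is $\widehat V$. Under the last hypothesis $V'$ is also a selection of $\widehat V$, so (*1*) gives $\widehat V=\widehat{V'}$. □

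The set $\bigcup_{\varepsilon>0}\operatorname{Dom}T^\varepsilon$ enters the qualification condition of [7]. We need a local substitute for it. For maximal monotone $T$, let $Q_T$ be the set of all $x\in K_T$ such that

$$\inf\{\langle y^*,y-x\rangle:(y,y^*)\in\operatorname{Gr}(T),\ \|y-x\|\le R\}>-\infty\quad\text{for every }R>0. \tag{2}$$

This set does not depend on the norm.

**Lemma 2.4.** *The set $Q_T$ is convex and contains $\operatorname{Dom}T^\varepsilon$ for all $\varepsilon\ge0$. If two maximal monotone operators $T,T'$ agree on an open set $O$, then $Q_T\cap O=Q_{T'}\cap O$.*

**Proof.** Convexity holds because $\langle y^*,y-x\rangle$ is affine in $x$.

If $x^*\in T^\varepsilon x$, then (2) is obvious. To see that $x\in K_T$, take a Euclidean norm and put $y_\lambda=(I+\lambda T)^{-1}x$. Then $\|x-y_\lambda\|^2\le\lambda(\varepsilon+\|x^*\|\|x-y_\lambda\|)$, so $y_\lambda\to x$ as $\lambda\downarrow0$.

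Finally, by Lemma 2.2 and (F1), if the infimum in (2) is finite for one $R>0$, then it is finite for all $R>0$. This gives the last assertion. □

## 3. Maximal sums in finite dimensions

In this section $X$ is finite dimensional. We fix a free ultrafilter $\mathcal U$ on the positive integers.

Let $T$ be maximal monotone and let $P\subset Q_T$ be nonempty and convex. Put $E=\operatorname{span}(P-P)$ and let $\pi:X\to X/E$ be the quotient map. For $z\in\operatorname{ri}P$ consider the relatively open convex cone

$$\mathcal C:=\{\lambda(y-z):\lambda>0,\ y\in\operatorname{ri}K_T\}.$$

It consists of those $w$ for which $z+tw\in\operatorname{ri}K_T$ for all small $t>0$. For $w\in\mathcal C$ and $h\in E$, the identity

$$z+t(w+h)=\tfrac12(z+2tw)+\tfrac12(z+2th)$$

shows that $w+h\in\mathcal C$. Thus $\mathcal C+E=\mathcal C$, and consequently $\mathcal C$ does not depend on $z$. We call $C:=\pi(\mathcal C)$ the *cone of approach*.

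Choose a selection $\tau$ of $T$ on $\operatorname{Dom}T$ and a linear right inverse $\sigma$ of $\pi$. Then $\sigma(C)\subset\mathcal C$. For $z\in\operatorname{ri}P$ and $v\in C$ put

$$f_z(v):=\lim_{n\to\mathcal U}\ \tau\big(z+\tfrac1n\sigma v\big)\big|_E\ \in E^* .$$

**Proposition 3.1.** *Let $z,z'\in\operatorname{ri}P$.*

(*1*) *The above limit exists, and $f_z$ is bounded on $C$.*

(*2*) *If $f'$ is defined from any choice $(\tau',\sigma')$, then $\langle f_z(v)-f'_{z'}(v),z-z'\rangle\ge0$ for all $v\in C$.*

(*3*) *If $x\in P$ and $x^*\in T^\varepsilon x$, then $\langle f_z(v)-x^*,z-x\rangle\ge-\varepsilon$ for all $v\in C$.*

**Proof.** Put $w=\sigma v$ and $y_t^*=\tau(z+tw)$ for small $t>0$. The function $t\mapsto\langle y_t^*,w\rangle$ is nondecreasing, so

$$\limsup_{t\downarrow0}\ \langle y_t^*,tw\rangle\le0. \tag{3}$$

(*1*) Let $h\in E$ satisfy $z\pm h\in P$. Since $P\subset Q_T$, there is $c$ such that $\langle y^*,y-z\mp h\rangle\ge-c$ for all $(y,y^*)\in\operatorname{Gr}(T)$ with $\|y-z\|\le1$. By (3),

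$$\limsup_{t\downarrow0}|\langle y_t^*,h\rangle|\le c .$$

The constant $c$ does not depend on $v$, and such vectors $h$ span $E$.

(*2*) The points $z+t\sigma v$ and $z'+t\sigma'v$ differ by $z-z'+t(\sigma-\sigma')v$, and $(\sigma-\sigma')v\in E$. Write the monotonicity inequality at these two points. By the proof of (*1*) the restrictions to $E$ of the two functionals stay bounded, so we may pass to the limit.

(*3*) Pass to the limit in $\langle y_t^*-x^*,z-x+tw\rangle\ge-\varepsilon$, using (3). □

Next we average over $v\in C$. This is the only step in which the dimension matters.

**Lemma 3.2.** *Consider the pairs $(C,F)$, where $C$ is a nonempty relatively open convex cone in a finite dimensional space, $F$ is a finite dimensional vector space, and $\dim F\le1$ or $\dim C\le2$. One can assign to every bounded $f:C\to F$ a vector $\mu(f)\in F$ so that:*

(*M1*) *$\mu(0)=0$ and $\mu(f+\xi)=\mu(f)+\xi$ for $\xi\in F$;*

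(*M2*) *if $\ell\in F^*$, $c\in\mathbb R$ and $\ell\circ f\le\ell\circ g+c$, then $\ell(\mu(f))\le\ell(\mu(g))+c$;*

(*M3*) *$\mu(B\circ f\circ R)=B\mu(f)$ for all linear isomorphisms $B:F\to F'$ and $R:\operatorname{span}C'\to\operatorname{span}C$ with $R(C')=C$.*

**Proof.** If $\dim F\le1$, let $\mu(f)$ be the midpoint of the smallest closed segment containing $f(C)$.

Suppose $\dim F\ge2$, so that $\dim C\le2$. If $C$ is a linear space, put $\mu(f)=f(0)$. Otherwise $C$ is linearly isomorphic to an open half-line, an open half-plane or an open quadrant. The linear automorphisms of these three cones are, respectively, positive scalars, triangular matrices, and positive diagonal matrices possibly followed by the exchange of coordinates. All three groups are solvable, hence amenable as discrete groups (see [16, Chapter 10]).

Transporting a left invariant mean from the group to an orbit, we get a mean on the bounded real functions on the cone which is invariant under all its automorphisms. Fix one such mean for each of the three cones and carry it to $C$ by a linear isomorphism. By invariance the result does not depend on the isomorphism. Define $\mu(f)$ by requiring $\ell(\mu(f))$ to be the mean of $\ell\circ f$ for each $\ell\in F^*$.

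In each case the three properties follow directly from the definition. □

**Theorem 3.3.** *If $\dim X\le4$, there is a local, invariant and commutative maximal sum on $X$ which contains the extended sum.*

**Proof.** For $T$ and $P$ as above we have $\dim E\le1$ or $\dim X/E\le2$. So Lemma 3.2 applies, and we can put

$$W_{T,P}(z):=\mu(f_z),\qquad z\in\operatorname{ri}P .$$

We extend each $W_{T,P}(z)$ from $E$ to $X$ in an arbitrary linear way. By Proposition 3.1, (M1) and (M2),

$$\langle W_{T,P}(z)-W'_{T,P}(z'),z-z'\rangle\ge0 \tag{4}$$

for any two choices of $\tau$, $\sigma$ and the extensions, and

$$\langle W_{T,P}(z)-x^*,z-x\rangle\ge-\varepsilon\qquad(x\in P,\ x^*\in T^\varepsilon x). \tag{5}$$

Given $T_1,T_2$ with intersecting domains, let

$$P:=Q_{T_1}\cap Q_{T_2},\qquad V:=W_{T_1,P}+W_{T_2,P},\qquad T_1\oplus T_2:=\widehat V,$$

where $\widehat V$ is formed with $K=\overline P$. By (4) and Lemma 2.3(*2*), this operator is maximal monotone and does not depend on the choices of $\tau$, $\sigma$ and the extensions. The operation is clearly commutative.

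*The extended sum.* Let $x^*\in(T_1\underset{\rm ext}{+}T_2)(x)$. Then $x\in P$ by Lemma 2.4. Let $z\in\operatorname{ri}P$. By (5), $\langle Vz-u^*,z-x\rangle\ge-2\varepsilon$ for all $u^*\in T_1^\varepsilon x+T_2^\varepsilon x$, hence also for $u^*=x^*$. Letting $\varepsilon\to0$ gives $x^*\in\widehat Vx$.

*Locality.* Let $T_i=T_i'$ on an open ball $O$, for $i=1,2$. By Lemma 2.4, $P\cap O=P'\cap O$. If this set is empty, both sums have empty values on $O$. Otherwise $P$ and $P'$ have the same affine hull, and their closures, as well as their relative interiors, agree in $O$. The cones of approach can be computed at a point of $O\cap\operatorname{ri}P$, so they agree too. Use the same $\sigma$ for both pairs, and selections which agree on $O$. Then we may take $V=V'$ on $O\cap\operatorname{ri}P$. By Lemma 2.3(*1*), $\widehat V=\widehat{V'}$ on $O$.

*Invariance.* Let $T'=U^*T\Phi+x^*$ and $P'=\Phi^{-1}P$. Then $Q_{T'}=\Phi^{-1}Q_T$ and $E'=U^{-1}E$. The induced isomorphism $\overline U:X/E'\to X/E$ maps $C'$ onto $C$. With $\tau'=U^*\tau\Phi+x^*$ and $\sigma'=U^{-1}\sigma\overline U$ we get

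$$f'_z(v)=f_{\Phi z}(\overline Uv)\circ U|_{E'}+x^*|_{E'}.$$

By (M1) and (M3) we may therefore take

$$W_{T',P'}=U^*W_{T,P}\Phi+x^*. \tag{6}$$

Applying this to $T_1$ and $T_2$ yields (1). □

In particular the new sum equals the extended sum whenever the latter is maximal, for instance for subdifferentials [7, Corollary 3.6]. It can be strictly larger already in the plane.

**Example 3.4.** On $(0,\infty)\times\mathbb R$ let $V(u,z)=(-z^2/u,\,2z)$. This map is monotone, since $z^2u'/u+z'^2u/u'\ge2zz'$. Let $T=\widehat V$ and $L=\{0\}\times\mathbb R$. Then $0\in T0$.

If $(\alpha,\xi)\in T^\varepsilon(0,\zeta)$, then testing at $(u,z)$ with $u\downarrow0$ gives

$$-z^2+(2z-\xi)(z-\zeta)\ge-\varepsilon\quad\text{for all }z .$$

Hence $\zeta^2\le\varepsilon$, and $\xi^2\le4\varepsilon$ if $\zeta=0$. Since $N_L^\varepsilon=N_L$ [7, Proposition 2.3], the extended sum of $T$ and $N_L$ has graph $\{0\}\times L^\perp$. On the other hand $L\subset Q_T$ by Lemma 2.2, and $(T\oplus N_L)(0,z)=\mathbb R\times\{2z\}$ for every $z$.

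In higher dimensions each of our two requirements can still be met.

**Proposition 3.5.** *Every finite dimensional Euclidean space carries maximal sums, containing the extended sum, of each of the following kinds:*

(*1*) *local and isometry invariant;*

(*2*) *invariant.*

**Proof.** (*1*) Let $b_C\in C$ be the barycenter of the intersection of $C$ with the open unit ball of $X/E$, for Lebesgue measure on $\operatorname{span}C$. The rule $\mu(f)=f(b_C)$ satisfies (M1), (M2), and (M3) for isometric $R$. Now repeat the proof of Theorem 3.3.

(*2*) We use skew-symmetric saddle functions, following an idea of Krauss [10]. Let $S$ be the extended sum and $D$ the convex hull of $\operatorname{Dom}S$. For $x,y\in D$ put

$$b(x,y)=\sup\sum_i\lambda_i\langle a_i^*,y-a_i\rangle,$$

the supremum being over all finite convex combinations $\sum_i\lambda_ia_i=x$ with $(a_i,a_i^*)\in\operatorname{Gr}(S)$. This function is concave in $x$ and convex in $y$. The monotonicity of $S$ gives $b(x,y)+b(y,x)\le0$, so $b$ is finite.

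Put $g(x,y)=\frac12(b(x,y)-b(y,x))$, so that $g\ge b$. For $x\in\operatorname{ri}D$ let $Vx$ be a subgradient of $g(x,\cdot)$ at $x$. Since $g(x,y)=-g(y,x)$, any two such selections satisfy the hypotheses of Lemma 2.3(*2*). So $\widehat V$ is maximal monotone and depends only on $S$. It contains $S$, because for $(a,a^*)\in\operatorname{Gr}(S)$,

$$\langle Vx,a-x\rangle\le-g(a,x)\le-b(a,x)\le\langle a^*,a-x\rangle .$$

Replacing $S$ by $U^*S\Phi+x^*$ replaces $g(x,y)$ by $g(\Phi x,\Phi y)+\langle x^*,y-x\rangle$. This gives (1). □

## 4. Obstructions to maximal sums

As in [7, Section 4], adding the normal cone mapping of a subspace amounts to a precomposition. We will only need precomposition with the inclusion of a plane.

Let $k\ge1$. A *restriction rule* assigns to each maximal monotone $T$ on $\mathbb R^k\times\mathbb R^2$ whose domain meets $\{0\}\times\mathbb R^2$ a maximal monotone operator $T_\flat$ on $\mathbb R^2$, in such a way that:

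(R0) $\xi\in T_\flat z$ whenever $(\alpha,\xi)\in T(0,z)$;

(R1) $T_\flat z=T'_\flat z$ if $T=T'$ near $(0,z)$;

(R2) $T'_\flat z=T_\flat(z-p)+c$ if $T'(u,z)=T(u,z-p)+(0,c)$ for all $(u,z)$.

The rule is *symmetric* if, in addition:

(R3) $(U^*TU)_\flat z=-T_\flat(-z)$ whenever $U(u,z)=(\rho u,-z)$ with $\rho\in GL_k(\mathbb R)$.

**Lemma 4.1.** *Let $\dim X\ge k+2$. A local, translation invariant maximal sum on $X$ induces a restriction rule. If the sum is invariant, the rule is symmetric.*

**Proof.** Write $X=\mathbb R^k\times\mathbb R^2\times X'$ and $L=\{0\}\times\mathbb R^2\times\{0\}$. The operator $\widetilde T(u,z,x')=T(u,z)\times\{0\}$ is maximal monotone. Put $M=\widetilde T\oplus N_L$.

At some point of $L$ the value of $M$ contains a translate of $L^\perp$, so monotonicity forces $\operatorname{Dom}M\subset L$. Let $T_\flat z$ be the set of restrictions to $L$ of the elements of $M(0,z,0)$. Then $T_\flat$ is monotone. If $(z,\xi)$ is monotonically related to $T_\flat$, then $((0,z,0),(0,\xi,0))$ is monotonically related to $M$. Hence $T_\flat$ is maximal.

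Properties (R0) and (R1) are immediate. The changes of variable in (R2) and (R3), extended by the identity on $X'$, leave $N_L$ unchanged. So these two properties follow from (1). □

We shall use two open convex cones $\Gamma\subset\mathbb R^k$, each with its logarithmic barrier $F$ and a pseudometric $d$.

- For $k=1$: $\Gamma=(0,\infty)$, $F(u)=-\log u$ and $d(u,u')=|\log(u/u')|$.
- For $k=3$: with $[u,u']=u_0u_0'-u_1u_1'-u_2u_2'$,

$$\Gamma=\{u:u_0>0,\ [u,u]>0\},\qquad F(u)=-\tfrac12\log[u,u],\qquad \cosh d(u,u')=\frac{[u,u']}{\sqrt{[u,u][u',u']}} .$$

In the second case the rays of $\Gamma$, with the distance $d$, form the hyperbolic plane. The first case is given by the same formulas with $[u,u']=uu'$. In both cases $\langle\nabla F(u),u\rangle=-1$ and

$$\langle\nabla F(u)-\nabla F(u'),u-u'\rangle=\frac{[u,u']}{[u,u]}+\frac{[u,u']}{[u',u']}-2\ge2\cosh d(u,u')-2\ge d(u,u')^2. \tag{7}$$

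Fix unit vectors $v_1,v_2,v_3\in\mathbb R^2$ with sum zero, and let $r=1/112$. Call $a:\Gamma\to\mathbb R^2$ *admissible* if $|a|\le3$ and $a$ is $3$-Lipschitz for $d$. For admissible $a$ and $|p|\le1$, define the graphs

$$G(a,p):=\big\{\big((u,z),\,(18\nabla F(u),\ z-p+a(u))\big):u\in\Gamma,\ |z-p|<r\big\},$$

$$Z:=\big\{\big((0,w),(0,13w)\big):w\in\{3v_1,3v_2,3v_3\}\big\}.$$

The set $G(a,p)\cup Z$ is monotone. Indeed, $Z$ is monotone. For two points of $G(a,p)$, by (7), the monotonicity pairing is at least

$$18d^2+|z-z'|^2-3d\,|z-z'|\ge0,\qquad d=d(u,u').$$

For a point of $G(a,p)$ and a point of $Z$, since $|z|<2$ and $|w|=3$, the pairing is

$$-18+\langle z-p+a(u),z-w\rangle+13\langle w,w-z\rangle\ge-18-20+39>0 .$$

A *model* of $(a,p)$ is a maximal monotone operator with domain in $\overline\Gamma\times\mathbb R^2$ whose graph contains $G(a,p)\cup Z$. Models exist by (F2). By Lemma 2.3(*1*):

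> (∗) All maximal monotone operators with domain in $\overline\Gamma\times\mathbb R^2$ whose graphs contain $G(a,p)$ coincide on the open set $\{(u,z):|z-p|<r\}$.

Now fix a restriction rule, and let $T$ be a model of $(a,p)$. By (R0), $\operatorname{Dom}T_\flat$ contains the points $3v_j$. The triangle they span contains the closed unit disc in its interior. So, by (F1),

$$S(a,p):=T_\flat p$$

is a nonempty compact convex set. By (∗) and (R1) it does not depend on the model. By (∗), (R1) and (R2),

$$S(a+c,p)=S(a,0)+c \tag{8}$$

whenever $c\in\mathbb R^2$ and both $a$ and $a+c$ are admissible.

For a $1$-Lipschitz function $h:\Gamma\to[-1,1]$ and $i=1,2,3$, let $\gamma_i(h)$ be the midpoint of the interval

$$\{\langle\xi,v_i\rangle:\xi\in S(\tfrac32hv_i,0)\}.$$

The following inequality is the core of the argument.

**Proposition 4.2.** *Let $h_1,h_2,h_3:\Gamma\to[-1,1]$ be $1$-Lipschitz.*

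(*1*) *If $h_1+h_2+h_3\le-1$, then $\sum_i\gamma_i(h_i)\le-3/4$.*

(*2*) *If $h_1+h_2+h_3\ge1$, then $\sum_i\gamma_i(h_i)\ge3/4$.*

**Proof.** We first claim that if $a,b$ are admissible, $|v|=1$ and $\langle a-b,v\rangle\ge1/4$ on $\Gamma$, then

$$\langle\xi-\eta,v\rangle\ge0\qquad\forall\,\xi\in S(a,0),\ \eta\in S(b,-v). \tag{9}$$

Take a point of $G(a,0)$ over $(u,z)$ and a point of $G(b,-v)$ over $(u',z')$. Write $z-z'=v+\delta$, where $|\delta|<2r$, and put $d=d(u,u')$. By (7) their pairing is at least

$$18d^2+\langle\delta+a(u)-b(u'),\,v+\delta\rangle\ \ge\ 18d^2-3d+\tfrac14-7|\delta|\ \ge\ -\tfrac18+\tfrac14-\tfrac18=0 .$$

So $G(a,0)\cup G(b,-v)\cup Z$ is monotone. By (F2), $(a,0)$ and $(b,-v)$ have a common model $T$. The monotonicity of $T_\flat$ gives (9).

Now let $a=\sum_jh_jv_j$, which is admissible, and fix one $\xi\in S(a,0)$. Since $\langle v_i,v_j\rangle=-1/2$ for $i\ne j$,

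$$\langle a,v_i\rangle=\tfrac32h_i-\tfrac12(h_1+h_2+h_3).$$

In case (*1*), apply (9) with $v=v_i$ and $b=(\frac32h_i+\frac14)v_i$. In view of (8) we obtain

$$\langle\xi,v_i\rangle\ge\gamma_i(h_i)+\tfrac14,\qquad i=1,2,3 .$$

In case (*2*), apply (9) with $v=-v_i$ and $b=(\frac32h_i-\frac14)v_i$, to obtain $\langle\xi,v_i\rangle\le\gamma_i(h_i)-\frac14$. In both cases add the three inequalities and use $v_1+v_2+v_3=0$. □

The three inequalities in this proof come from three different operators. Locality is what allows us to use the same $\xi$ in all of them.

**Theorem 4.3.** *A real Banach space $X$ carries a local and invariant maximal sum if and only if $\dim X\le4$.*

**Proof.** Sufficiency is Theorem 3.3. For necessity it is enough, by Lemma 4.1, to show that *there is no symmetric restriction rule for $k=3$.* Suppose there is one.

Take three pairwise disjoint half-planes $H_1,H_2,H_3$ in the hyperbolic plane. In each $H_i$ choose a complete geodesic $g_i$ at distance at least $1$ from the boundary of $H_i$. Let $s_i$ be the signed distance to $g_i$, taken negative on the side containing that boundary. Put

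$$h_i=\max(-1,\min(s_i,1)),$$

regarded as a function on $\Gamma$. It is $1$-Lipschitz and equals $-1$ outside $H_i$. Therefore $h_1+h_2+h_3\le-1$.

The hyperbolic reflection in $g_i$ is induced by a linear map $\rho_i$ of $\mathbb R^3$ which preserves $\Gamma$ and $[\cdot,\cdot]$. Thus $F\circ\rho_i=F$ and $h_i\circ\rho_i=-h_i$. Let $U(u,z)=(\rho_iu,-z)$. The map

$$V(u,z)=\big(18\nabla F(u),\ z+\tfrac32h_i(u)v_i\big),\qquad u\in\Gamma,\ |z|<r,$$

satisfies $U^*VU=V$. If $T$ is a model of $(\frac32h_iv_i,0)$, it follows from (∗) that $U^*TU=T$ near the origin. By (R1) and (R3), $T_\flat0=-T_\flat0$.

Hence $\gamma_i(h_i)=0$ for $i=1,2,3$, which contradicts Proposition 4.2(*1*). □

Note that the contradiction uses only sums in which the second operator is the normal cone mapping of one fixed plane.

Our construction of local sums used an ultrafilter. From dimension three on, some such device is necessary, even if we ask only for translation invariance. Recall that the maximal monotone operators on $\mathbb R^n$ form a Polish space under graph convergence, that is, locally uniform convergence of the resolvents (see [15, Chapter 12]).

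**Theorem 4.4.** *For $n\ge3$, no local, translation invariant maximal sum on $\mathbb R^n$ is a Borel map.*

**Proof.** Suppose there is one, and consider the induced restriction rule with $k=1$. For $N\subset\mathbb N=\{0,1,\dots\}$, let $h_N(e^{-2j})$ be $1$ if $j\in N$ and $-1$ otherwise. Interpolate affinely in $\log u$, and let $h_N$ be constant on $[1,\infty)$. Then $h_N$ is $1$-Lipschitz. Put $\psi_i(N)=\gamma_i(h_N)$.

The pairs $(N,T)$ such that $T$ is a model of $(\frac32h_Nv_i,0)$ form a closed set. The map $T\mapsto\widetilde T\oplus N_L$ is Borel. So are the supremum and the infimum of a fixed linear functional on $M0$, as functions of the maximal monotone operator $M$. Consequently the sets $\{N:\psi_i(N)>t\}$ are analytic, and so they have the Baire property.

Changing finitely many elements of $N$ does not change $h_N$ near $0$. By Lemma 2.3(*1*) and (R1), it does not change $\psi_i(N)$. By the topological zero-one law [9, Theorem 8.47], $\psi_i$ is equal to a constant $c_i$ on a comeager subset of $2^{\mathbb N}$.

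Identify the partitions $(N_1,N_2,N_3)$ of $\mathbb N$ with the points of $3^{\mathbb N}$. The maps sending a partition to $N_i$ and to $\mathbb N\setminus N_i$ are continuous and open. By Baire's theorem, there is a partition with

$$\psi_i(N_i)=\psi_i(\mathbb N\setminus N_i)=c_i,\qquad i=1,2,3.$$

But $\sum_ih_{N_i}=-1$ and $\sum_ih_{\mathbb N\setminus N_i}=1$. Proposition 4.2 then gives both $\sum_ic_i\le-3/4$ and $\sum_ic_i\ge3/4$. □

Finally, Proposition 3.5(*2*) does not extend to Hilbert spaces. The example combines the two kinds of non-enlargeable operators of [7, Propositions 2.3 and 2.4]. It uses the classical description of extensions by boundary values [12].

**Theorem 4.5.** *An infinite dimensional real Hilbert space carries no invariant maximal sum, local or not.*

**Proof.** Write $X=L^2(\mathbb R;\mathbb R^2)\times X'$ and $J(\xi_1,\xi_2)=(\xi_2,\xi_1)$. The operator $T(u,x')=(J\dot u,0)$, with $u\in H^1(\mathbb R;\mathbb R^2)$, is skew-adjoint and hence maximal monotone. Let $L=L^2((0,\infty);\mathbb R^2)\times\{0\}$. Suppose that $\oplus$ is an invariant maximal sum. As in Lemma 4.1, $T\oplus N_L$ determines a maximal monotone operator $M$ on $L$.

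The graph of $M$ contains $(\phi,J\dot\phi)$ for every smooth $\phi$ with compact support in $(0,\infty)$. Thus every $(u,f)\in\operatorname{Gr}(M)$ satisfies

$$\langle f,u\rangle-\langle f,\phi\rangle-\langle J\dot\phi,u\rangle\ge0$$

for all such $\phi$. It follows that $u\in H^1$ and $f=J\dot u$. Let $B=\{u(0):u\in\operatorname{Dom}M\}$. After an integration by parts, the monotonicity of $M$ reads

$$(\xi_1-\eta_1)(\xi_2-\eta_2)\le0\qquad\forall\,\xi,\eta\in B. \tag{10}$$

If a $2\times2$ matrix $g$ satisfies $g^*Jg=J$, then the automorphism $(u,x')\mapsto(gu,x')$ leaves $T$ and $N_L$ unchanged. By invariance, $gB=B$. Let $\xi\in B$ and use (10) with $\eta=g\xi$. The choice $g=-J$ gives $\xi_1+\xi_2=0$, and the choice $g=\operatorname{diag}(2,1/2)$ gives $\xi_1\xi_2\ge0$. Hence $B=\{0\}$.

But then, for $u(t)=(e^{-t},0)$, the pair $(u,J\dot u)$ is monotonically related to $M$ and does not belong to its graph. This contradicts maximality. □

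We do not know whether an infinite dimensional space can carry a local maximal sum when no invariance is required.

## 5. Precompositions of monotone operators

Fix a continuous linear map $A:Y\to X$ between Banach spaces, with range $\mathrm R(A)$. A *maximal composition with $A$* assigns to each maximal monotone $T$ on $X$ with $\mathrm R(A)\cap\operatorname{Dom}T\ne\emptyset$ a maximal monotone operator $A^\sharp T$ containing $A^*TA$.

It is *local* if $T=T'$ on an open set $O$ implies $A^\sharp T=A^\sharp T'$ on $A^{-1}(O)$. It is *invariant* if

$$A^\sharp(U^*T\Phi+x^*)=R^*(A^\sharp T)\Psi+A^*x^*$$

for all $x^*\in X^*$ and all affine automorphisms $\Phi$ of $X$ and $\Psi$ of $Y$ with $\Phi A=A\Psi$. Here $U$ and $R$ are the linear parts of $\Phi$ and $\Psi$.

**Theorem 5.1.** (*1*) *Let $X,Y$ be finite dimensional, and suppose that $\dim X\le4$ or $\dim\mathrm R(A)\le1$. Then there is a local and invariant maximal composition with $A$ which contains the extended composition.*

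(*2*) *Let $X,Y$ be arbitrary. If $\overline{\mathrm R(A)}$ has dimension at least two and codimension at least three, then there is no local and invariant maximal composition with $A$.*

**Proof.** (*1*) Put $P=\mathrm R(A)\cap Q_T$. Again $\dim E\le1$ or $\dim X/E\le2$, so $W_{T,P}$ is defined and satisfies (4)–(6). Since $P\subset\mathrm R(A)$, we have $\operatorname{ri}A^{-1}(P)=A^{-1}(\operatorname{ri}P)$. On this set let $V=A^*W_{T,P}A$, and put $A^\sharp T=\widehat V$.

By (4) and Lemma 2.3(*2*), this operator is well defined and maximal monotone. If $x^*\in T^\varepsilon Ay$, then $Ay\in P$, and (5) gives

$$\langle Vy'-A^*x^*,y'-y\rangle\ge-\varepsilon\qquad\forall\,y'\in\operatorname{ri}A^{-1}(P).$$

Hence $A^\sharp T$ contains $(A^*TA)_{\rm ext}$.

If $T=T'$ on an open ball $O$, then, as in Theorem 3.3, $P\cap O=P'\cap O$ and we may take $W_{T,P}=W_{T',P'}$ on $O\cap\operatorname{ri}P$. Locality follows from Lemma 2.3(*1*) applied to $A^{-1}(O)$. If $\Phi A=A\Psi$, then $\Phi$ preserves $\mathrm R(A)$ and $UA=AR$, so invariance follows from (6).

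(*2*) Choose continuous linear maps $\pi_1:X\to\mathbb R^3$, $\pi_2:X\to\mathbb R^2$ and $j:\mathbb R^2\to Y$ such that $\pi_1$ is onto, $\pi_1A=0$ and $\pi_2Aj=I$. With $X'=\ker\pi_1\cap\ker\pi_2$ and $Y'=\ker\pi_2A$ we can identify

$$X=\mathbb R^3\times\mathbb R^2\times X',\qquad Y=\mathbb R^2\times Y',\qquad A(z,y')=(0,z,A'y').$$

Suppose that $A^\sharp$ is local and invariant. For $T$ and $\widetilde T$ as in Lemma 4.1, put $M=A^\sharp\widetilde T$. If $(\alpha,\xi)\in T(0,z)$, then $(\xi,0)\in M(z,y')$ for all $y'\in Y'$. By monotonicity, every element of the range of $M$ vanishes on $Y'$. By maximality, $M(z,y')$ does not depend on $y'$. Thus

$$M(z,y')=T_\flat z\times\{0\}$$

for a maximal monotone operator $T_\flat$ on $\mathbb R^2$ satisfying (R0). Locality gives (R1). Invariance, applied to maps which act as the identity on $X'$ and $Y'$, gives (R2) and (R3).

We have obtained a symmetric restriction rule with $k=3$, and the proof of Theorem 4.3 shows that there is none. □
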